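\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\exampleend}{\hfill$\triangle$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\maj}{\prec_{\mathrm m}}

\title{\LARGE \bf Decay Rates of Networks with Prescribed Functional Connectivity:\\ An Exact Formula and Monotonicity in the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stable stochastic linear systems with fixed positive definite noise and steady-state covariances. Their state matrices are parametrized by a skew-symmetric matrix $S=\alpha\bar S$. Casti et al.\ found the limit of the decay rates as $\alpha\to\infty$ under a simplicity assumption, and observed numerically that the rates concentrate as $\alpha$ grows. For every dimension and every $\bar S$, we prove an integral formula, valid at all $\alpha$, for any concave symmetric function of the rates. It implies that the ordered rates, averaged over $[0,\alpha]$, concentrate monotonically in the sense of majorization. We also bound their distance from the limit. For the stability margin the formula is complete: if the dimension is unrestricted, it characterizes the functions of $\alpha$ that are uniform limits of margins.
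\end{abstract}

\section{Introduction}

Resting-state brain activity is often described by a linear system driven by white noise. The state matrix $A$ is then called the effective connectivity, and the steady-state covariance $\Sigma$ plays the role of the functional connectivity. Many state matrices produce the same $\Sigma$. Once the noise covariance is fixed, they differ by the choice of a skew-symmetric matrix $S$, and one would like to know what this choice does to the dynamics.

Casti, Baggio, Benozzo, Zampieri, Bertoldo and Chiuso \cite{casti} studied this question along rays $S=\alpha\bar S$. Their theorem on stability \cite[Thm.~2]{casti} gives the limit of the real parts of the eigenvalues of $A$ as $\alpha\to\infty$, provided that $\Sigma^{-1/2}\bar S\Sigma^{-1/2}$ has simple eigenvalues. From this limit, the planar case and simulations, they suggest that increasing $\alpha$ improves the stability margin and draws the real parts towards their mean.

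The limit gives no information at a given finite $\alpha$. Moreover, the suggested monotonicity cannot hold pointwise, since the margin can decrease with $\alpha$ already in dimension three. This leaves two questions. In what sense does a larger $S$ make the system more stable? And which dependences of the margin on $\alpha$ are possible?

\noindent\textbf{Contribution.} We extend \cite[Thm.~2]{casti} from $\alpha=\infty$ to all $\alpha$, with no simplicity assumption. The decay rates are the real parts of the eigenvalues of $-A$.
(i) Every concave symmetric function of the rates equals its value at $\alpha=0$ plus a positive mixture of explicit profiles. The limit studied in \cite{casti} gives the total mass of the mixture (Theorem~\ref{thm:formula}).
(ii) The average of the ordered rates over $[0,\alpha]$ is monotone for majorization. In particular, the margin at $\alpha$ is at least its average over $[0,\alpha]$ (Theorem~\ref{thm:mono}). The result fails if the average is weighted by any positive power.
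(iii) The averaged margin is within $\sqrt2\pi h^2/(\delta\alpha)$ of its limit, where $h$ is the spread of the rates at $\alpha=0$ and $\delta$ is the least distance between distinct eigenvalues of $\Sigma^{-1/2}\bar S\Sigma^{-1/2}\neq0$. This is optimal up to the numerical constant (Theorem~\ref{thm:rate}).
(iv) Every nonnegative function that is continuous on $[0,\infty]$ and has the form in (i) is a uniform limit of margins, if the dimension may grow (Theorem~\ref{thm:converse}).

\noindent\textbf{Related work.} The same matrices occur in the study of nonreversible diffusions. There it is known that $S=0$ gives the worst margin, and that a suitable $S$ makes all rates equal \cite{hwang93,lelievre}; see also \cite{crauel,arnold}. These works design $S$, whereas our $\bar S$ is arbitrary. That a stronger drift can slow convergence is pointed out in \cite[Sec.~4]{hwang05}, on the basis of examples in \cite{hwang93}. The large-drift limit of the spectral gap on a compact manifold is determined in \cite{franke}. For matrices, the limit with multiple eigenvalues follows from classical perturbation theory \cite{kato}, and we claim no novelty for it. Pointwise monotonicity is known under positivity assumptions: this is Levinger's theorem for the Perron root (see \cite{altenberg}) and the theorem of Liu and Lou for principal eigenvalues of elliptic operators \cite{liulou}. We know of no earlier published monotonicity theorem of this kind for general matrices, nor of a description of the possible margins.

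Our main tool is Vesentini's theorem on the spectral radius \cite{ransford}. The use of subharmonicity in a complexified parameter to bound growth rates is familiar from Herman's work \cite{herman}. The behavior of half-plane potentials along rays is a classical subject \cite{ahlfors}.

\noindent\textbf{Notation.} We write $\imath$ for the imaginary unit, $M^*$ for the conjugate transpose, $\|M\|$ for the spectral norm, and $M\succ0$ ($M\succeq0$) for positive (semi)definiteness. For $x\in\real^n$, $s_k(x)$ is the sum of the $k$ smallest entries of $x$. We write $x\maj y$ ($x$ is majorized by $y$) if $s_k(x)\ge s_k(y)$ for all $k$, with equality for $k=n$. Equivalently, $x$ is a convex combination of permutations of $y$, so that $x$ is more concentrated around the common mean. We set
\[
\HH:=\{z:\re[z]>0\},\quad \Omega:=\{z\ne0:\re[z]\ge0\}.
\]
The running mean of a function $f$ on $[0,\infty)$ is
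\[
\langle f\rangle(\alpha):=\frac1\alpha\int_0^\alpha f(\beta)\dd\beta .
\]

\section{Preliminaries}

Consider the system
\begin{equation}\label{eq:model}
\dot x(t)=Ax(t)+w(t),
\end{equation}
where $A\in\real^{n\times n}$ and $w$ is white noise with covariance $\Sigma_w\succ0$. By \cite[Thm.~1]{casti}, $A$ is Hurwitz stable with steady-state covariance $\Sigma\succ0$ exactly when $A=(-\frac12\Sigma_w+S)\Sigma^{-1}$ for a real skew-symmetric $S$. We fix $\Sigma$, $\Sigma_w$ and a real skew-symmetric $\bar S$, and take $S=\alpha\bar S$ with $\alpha\ge0$. Then $-A$ is similar to $D-\alpha K$, where
\[
D:=\tfrac12\Sigma^{-1/2}\Sigma_w\Sigma^{-1/2},\quad K:=\Sigma^{-1/2}\bar S\Sigma^{-1/2}.
\]
Every real pair $D\succ0$, $K=-K^\top$ arises in this way, even with $\Sigma_w=I$: take $\Sigma=\frac12D^{-1}$ and $\bar S=\Sigma^{1/2}K\Sigma^{1/2}$.

The \emph{decay rates} $r_1(\alpha)\le\dots\le r_n(\alpha)$ are the real parts of the eigenvalues of $D-\alpha K$. They form a vector $r(\alpha)$ that is continuous in $\alpha$. The \emph{stability margin} is $\gamma:=r_1$.

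A \emph{concentration index} is a concave function $F\colon\real^n\to\real$ that is invariant under permutations of its arguments. It satisfies $F(x)\ge F(y)$ whenever $x\maj y$. Examples are $s_1$, which gives the margin, the other sums $s_k$, and minus the variance of the entries.

We use the following classical results.
\begin{itemize}
\item \emph{Ky Fan} \cite[Ch.~III]{bhatia}. The real parts of the eigenvalues of $M\in\mathbb C^{n\times n}$ are majorized by the eigenvalues of $(M+M^*)/2$.
\item \emph{Vesentini} \cite[Sec.~6.4]{ransford}. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic.
\item \emph{Riesz} \cite[Ch.~4]{armitage}. A finite superharmonic function $v\ge0$ on $\HH$ can be written as $v=v_0+\int_\HH g(\cdot,\zeta)\dd\nu(\zeta)$, where $v_0\ge0$ is harmonic, $\nu$ is a positive Radon measure, and
\[
g(z,\zeta):=\log\left|\frac{z+\bar\zeta}{z-\zeta}\right| .
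\]
\item \emph{Rellich} \cite[Ch.~II, \S6]{kato}. A Hermitian matrix that depends analytically on a real parameter has analytic eigenvalues and an analytic orthonormal basis of eigenvectors.
\item \emph{Bohr} \cite{bohr}. If $p(t)=\sum_jc_je^{\imath\tau_jt}$ is a finite sum with real $\tau_j$ and $|\tau_j|\ge\delta>0$, then $\sup_\real|p|\le\frac{\pi}{2\delta}\sup_\real|p'|$.
\end{itemize}

Let $P_j$ be the orthogonal projections onto the eigenspaces of $K$ in $\mathbb C^n$, and put $D_\infty:=\sum_jP_jDP_j$. The next lemma is the standard extension of \cite[Thm.~2]{casti} to multiple eigenvalues.

\begin{lemma}{\em\bfseries(The limit of large $S$)}\label{lem:limit}
There is an orthonormal basis $\{u_i\}$ of common eigenvectors of $K$ and $D_\infty$, with $Ku_i=\mu_iu_i$, such that the eigenvalues of $A$ satisfy
\begin{align*}
\re[\lambda_i]&=-u_i^*Du_i+O(\alpha^{-2}),\\
\im[\lambda_i]&=\alpha\,\im[\mu_i]+O(\alpha^{-1})
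\end{align*}
as $\alpha\to\infty$. Hence $r$ extends continuously to $[0,\infty]$, and $r(\infty)$ is the ordered spectrum of $D_\infty$.
\end{lemma}
\begin{proof}
Let $\nu_i(t)$ and $u_i(t)$ be the analytic eigenvalues and eigenvectors of the Hermitian matrix $tD-\imath K$. Put $u_i:=u_i(0)$ and $\mu_i:=\imath\nu_i(0)$. Differentiating the eigenvalue equation at $t=0$ gives $u_i^*Du_i=\nu_i'(0)$, and $u_l^*Du_i=0$ if $l\ne i$ and $\mu_l=\mu_i$. Thus $D_\infty u_i=\nu_i'(0)u_i$. The $\nu_i(t)$ remain the eigenvalues for small complex $t$, so $\lambda_i=\imath\alpha\,\nu_i(\imath/\alpha)$ for large $\alpha$. The expansions follow because $\nu_i$ has real Taylor coefficients.
\end{proof}

\section{Representing the decay rates for all sizes of $S$}\label{sec:formula}

Let $\psi(t):=t^{-1}\operatorname{artanh}t$, which increases from $\psi(0)=1$ to $\psi(1)=\infty$. For $\alpha>0$ and $\zeta\in\Omega$ define the profile
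\begin{equation}\label{eq:kappa}
\kappa_\zeta(\alpha):=\frac{\alpha^2}{\alpha^2+|\zeta|^2}\;\psi\!\left(\frac{2\alpha\,\re[\zeta]}{\alpha^2+|\zeta|^2}\right).
\end{equation}
Its limits at the endpoints are $\kappa_\zeta(0):=0$ and $\kappa_\zeta(\infty):=1$. It satisfies $\kappa_{c\zeta}(c\alpha)=\kappa_\zeta(\alpha)$ for $c>0$, and
\begin{equation}\label{eq:green}
\kappa_\zeta(\alpha)=\frac{\alpha\,g(\alpha,\zeta)}{2\,\re[\zeta]},\qquad\zeta\in\HH .
\end{equation}
For imaginary $\zeta$ the profile is increasing. For real $\zeta$ it has a logarithmic peak at $\alpha=\zeta$. In the planar case the margin is a mixture of these profiles.

\begin{example}{\em\bfseries(2-dimensional system)}\label{ex:two}
Let $d,h,\delta>0$ and
\[
D=\begin{bmatrix}d+h&0\\0&d\end{bmatrix},\quad K=\frac\delta2\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
With $\alpha_c:=h/\delta$ and $x_+:=\max\{x,0\}$,
\begin{equation}\label{eq:two}
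\gamma(\alpha)=d+\frac h2\Big(1-\sqrt{(1-\alpha^2/\alpha_c^2)_+}\Big).
\end{equation}
For $x>0$ one has the classical integral
\[
\frac1\pi\int_0^\pi\cos\theta\,\log|x+\cos\theta|\dd\theta=x-\sqrt{(x^2-1)_+}.
\]
Taking $x=\alpha_c/\alpha$ turns \eqref{eq:two} into
\[
\gamma(\alpha)=\gamma(0)+\frac h\pi\int_0^{\pi/2}\kappa_{\alpha_c/\cos\theta}(\alpha)\dd\theta .
\]
The mixture has total mass $h/2=\gamma(\infty)-\gamma(0)$.\exampleend
\end{example}

For the general case we need two properties of the profiles. Let $\hat\Omega:=\Omega\cup\{0,\infty\}$, a compact subset of the Riemann sphere, and set $\kappa_0:=1$ and $\kappa_\infty:=0$ on $(0,\infty)$.

\begin{lemma}{\em\bfseries(Running means of the profiles)}\label{lem:kernel}
\begin{enumerate}
\item For each $\alpha>0$, the map $\zeta\mapsto\langle\kappa_\zeta\rangle(\alpha)$ is continuous on $\hat\Omega$.
\item For $\zeta\in\Omega$ and $\alpha>0$, $\kappa_\zeta(\alpha)>\langle\kappa_\zeta\rangle(\alpha)$. The function $\langle\kappa_\zeta\rangle$ increases strictly from $0$ to $1$.
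\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:kappa}, $0\le\kappa_\zeta(\beta)\le\kappa_1(\beta/|\zeta|)$ for $\zeta\in\Omega$. The function $\kappa_1^2$ is locally integrable and is bounded outside any neighborhood of $1$. Hence $\langle\kappa_1^2\rangle$ is bounded, and $\{\kappa_\zeta\}_{\zeta\in\hat\Omega}$ is bounded in $L^2(0,\alpha)$, so it is uniformly integrable. If $\zeta_j\to\zeta$ in $\hat\Omega$, then $\kappa_{\zeta_j}\to\kappa_\zeta$ almost everywhere, and therefore in $L^1(0,\alpha)$. This proves point 1).

The inequality in point 2) is clear for imaginary $\zeta$. For $\zeta\in\HH$, scaling and conjugation reduce it to the case $\alpha=1$, $\im[\zeta]\ge0$. First let $\zeta$ lie in the open first quadrant $Q$. Put $L(\beta):=\log(\zeta+\beta)-\log(\zeta-\beta)$, with principal logarithms. Then $\re[L(\beta)]=g(\beta,\zeta)$, $L(0)=0$, and
\[
\frac{\mathrm d}{\mathrm d\beta}\left[\frac{\beta^2-\zeta^2}{2}L(\beta)+\zeta\beta\right]=\beta L(\beta).
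\]
By \eqref{eq:green}, this gives
\begin{equation}\label{eq:E}
2\,\re[\zeta]\,\big(\kappa_\zeta(1)-\langle\kappa_\zeta\rangle(1)\big)=E(\zeta),
\end{equation}
where
\[
E(\zeta):=\re\left[\frac{1+\zeta^2}{2}\big(\log(\zeta+1)-\log(\zeta-1)\big)-\zeta\right].
\]
The function $E$ is harmonic in $Q$ and extends continuously to $\overline Q\setminus\{1\}$. It tends to $+\infty$ as $\zeta\to1$, and it is $O(1/|\zeta|)$ as $\zeta\to\infty$. On the imaginary axis $E=0$, because there $1+\zeta^2$ is real and $|\zeta+1|=|\zeta-1|$. For real $\zeta>0$, $\zeta\ne1$,
\[
E(\zeta)=\zeta\left(\psi\Big(\frac{2\zeta}{1+\zeta^2}\Big)-1\right)>0 .
\]
The minimum principle now gives $E>0$ in $Q$. By point 1), \eqref{eq:E} also holds for positive $\zeta\ne1$, and $\kappa_1(1)=\infty$. This proves the inequality in all cases.

Finally, $\langle\kappa_\zeta\rangle$ is locally absolutely continuous on $(0,\infty)$, with derivative $(\kappa_\zeta-\langle\kappa_\zeta\rangle)/\alpha>0$ almost everywhere. Its limits at $0$ and $\infty$ are those of $\kappa_\zeta$.
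\end{proof}

\begin{theorem}{\em\bfseries(Decay rates for all $\alpha$)}\label{thm:formula}
Consider \eqref{eq:model} with any $\Sigma,\Sigma_w\succ0$ and $S=\alpha\bar S$. Let $F$ be a concentration index and $f(\alpha):=F(r(\alpha))$. There is a positive measure $m$ on $\HH$, of total mass
\[
\Delta:=F(r(\infty))-F(r(0)),
\]
such that
\begin{equation}\label{eq:formula}
f(\alpha)=f(0)+\int_\HH\kappa_\zeta(\alpha)\dd m(\zeta),\quad 0\le\alpha\le\infty .
\end{equation}
\end{theorem}\smallskip
\begin{proof}
For $z\in\HH$ let $M(z):=z^{-1}D-K$ and $p(z):=\re[1/z]>0$. Let $\rho(z)$ be the ordered vector of real parts of the eigenvalues of $M(z)$. Define the continuous function
\[
v(z):=p(z)\Big(F\big(\rho(z)/p(z)\big)-f(0)\Big).
\]
On the positive axis $\rho(\alpha)=r(\alpha)/\alpha$, so
\begin{equation}\label{eq:axis}
\alpha\,v(\alpha)=f(\alpha)-f(0).
\end{equation}

We claim that $v$ is superharmonic. The $k$-th exterior power of $e^{-M(z)}$ has spectral radius $e^{-s_k(\rho(z))}$. By Vesentini's theorem, $s_k(\rho)$ is superharmonic. Moreover, $p$ and $s_n(\rho)=p\,\tr(D)$ are harmonic. The concave function $F$ is the infimum of its affine majorants $b+a^\top x$, and by symmetry this family is closed under permutations of $a$. If $a_1\ge\dots\ge a_n$, the minimum of $b+a^\top x$ over these permutations is
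\[
b+a_ns_n(x)+\sum_{k<n}(a_k-a_{k+1})s_k(x).
\]
Thus $v$ is an infimum of superharmonic functions of the form
\[
(b-f(0))\,p+a_ns_n(\rho)+\sum_{k<n}(a_k-a_{k+1})s_k(\rho).
\]
The mean value inequality passes to the infimum. Since $v$ is continuous, the claim follows.

The Hermitian part of $M(z)$ is $p(z)D$. By Ky Fan's theorem, $\rho(z)/p(z)\maj r(0)$. Hence $0\le v\le Cp$ for some constant $C$. Let $v=v_0+\int g(\cdot,\zeta)\dd\nu(\zeta)$ be the Riesz decomposition. Then $0\le v_0(1/z)\le C\,\re[z]$. By odd reflection, $v_0(1/z)$ extends to a harmonic function of at most linear growth on $\mathbb C$ that vanishes on the imaginary axis. So $v_0=cp$ with $c\ge0$.

Set $\mathrm dm:=2\,\re[\zeta]\dd\nu$. From \eqref{eq:green} and \eqref{eq:axis},
\[
f(\alpha)-f(0)=c+\int_\HH\kappa_\zeta(\alpha)\dd m(\zeta)\ge c
\]
for $0<\alpha<\infty$. Letting $\alpha\to0$ gives $c=0$. By Tonelli's theorem,
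\begin{equation}\label{eq:mean}
\langle f\rangle(\alpha)=f(0)+\int_\HH\langle\kappa_\zeta\rangle(\alpha)\dd m(\zeta).
\end{equation}
As $\alpha\to\infty$, the left side tends to $f(\infty)$ by Lemma~\ref{lem:limit}. The integral tends to $m(\HH)$ by Lemma~\ref{lem:kernel} and monotone convergence. Thus $m(\HH)=\Delta$, which is also \eqref{eq:formula} at $\alpha=\infty$.
\end{proof}

The profiles in \eqref{eq:formula} are the same for all systems. The dimension, the covariances, $\bar S$ and $F$ enter only through $f(0)$ and $m$. Consequently, linear inequalities for the profiles transfer to every system, whatever its size and however close the eigenvalues of $K$ are to each other.

\section{Role of $S$ in the concentration of the decay rates}\label{sec:mono}

In Example~\ref{ex:two} the margin is nondecreasing. In the next example it overshoots its limit, and the overshoot exactly balances the initial deficit.

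\begin{example}{\em\bfseries(3-dimensional system)}\label{ex:three}
Let $D=\diag(1,1,4)$ and
\[
K=\frac1{\sqrt3}\begin{bmatrix}0&1&0\\-1&0&\sqrt8\\0&-\sqrt8&0\end{bmatrix},
\]
whose eigenvalues $0,\pm\imath\sqrt3$ are simple. The characteristic polynomial of $D-I-\alpha K$ is $x^3-3x^2+3\alpha^2x-\alpha^2$. For $\alpha>0$, its real roots lie in $(\frac13,3)$ and solve
\[
\alpha=a(x):=x\sqrt{(3-x)/(3x-1)} .
\]
Since $(a^2)'=-6x(x-1)^2/(3x-1)^2$, there is one such root $x(\alpha)$. It decreases from $3$ to $\frac13$ and is simple, except for the triple root $x(1)=1$. The other two roots have real part $(3-x(\alpha))/2$. Hence
\[
\gamma(\alpha)=1+\min\{x(\alpha),\,(3-x(\alpha))/2\}.
\]
The margin rises from $1$ to $2$ on $[0,1]$ and then falls to $\gamma(\infty)=\frac43$. Computing areas along the $x$-axis gives
\[
\int_0^\infty\!(\gamma-\gamma(\infty))\dd\alpha=\int_{1/3}^1a(x)\dd x-\frac12\int_1^3a(x)\dd x .
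\]
The substitution $x=(5-4\cos\theta)/3$ yields
\[
a(x)\dd x=\tfrac{4}{9\sqrt3}(3+\cos\theta-2\cos2\theta)\dd\theta .
\]
The bracket has integral $\pi$ over $[0,\frac\pi3]$ and $2\pi$ over $[\frac\pi3,\pi]$. Therefore
\begin{equation}\label{eq:balance}
\int_0^\infty\big(\gamma(\alpha)-\gamma(\infty)\big)\dd\alpha=0,
\end{equation}
and the integral converges absolutely.\exampleend
\end{example}

We now show that an overshoot can never outweigh the deficit that precedes it, in any dimension and at any amplitude.

\begin{theorem}{\em\bfseries(Monotonicity in the mean)}\label{thm:mono}
In the setting of Theorem~\ref{thm:formula}, let $0<\alpha\le\beta<\infty$.
\begin{enumerate}
\item It holds
\begin{equation}\label{eq:chain}
f(\beta)\ge\langle f\rangle(\beta)\ge\langle f\rangle(\alpha)\ge f(0).
\end{equation}
If $\Delta=0$, then $f$ is constant. Otherwise $\langle f\rangle$ increases strictly from $f(0)$ to $f(\infty)$.
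\item The decay rates satisfy
\[
r(\beta)\maj\langle r\rangle(\beta)\maj\langle r\rangle(\alpha)\maj r(0).
\]
\item It holds
\begin{equation}\label{eq:sum}
\int_0^\infty\big|f(t)-\langle f\rangle(t)\big|\,\frac{\mathrm dt}{t}=\Delta .
\end{equation}
For $\eta>0$, the set $B_\eta$ of $t>0$ such that $f(t')<f(t)-\eta\Delta$ for some $t'>t$ satisfies $\int_{B_\eta}\mathrm dt/t\le1/\eta$.
\end{enumerate}
\end{theorem}\smallskip
\begin{proof}
Point 1) follows by integrating Lemma~\ref{lem:kernel}, point 2), against $m$, using \eqref{eq:formula} and \eqref{eq:mean}.

The vectors $r(t)$ are ordered, so their means are ordered too and $s_k(\langle r\rangle)=\langle s_k(r)\rangle$. Also $s_n(r)=\tr(D)$ is constant. Thus point 2) is \eqref{eq:chain} for $F=s_1,\dots,s_n$.

The integrand in \eqref{eq:sum} equals $(f-\langle f\rangle)/t=\langle f\rangle'$, whose integral is $\Delta$. If $\Delta=0$, then $B_\eta$ is empty. Otherwise $B_\eta$ is open, and \eqref{eq:chain} gives $\langle f\rangle(t)\le f(t')<f(t)-\eta\Delta$ on it. Markov's inequality and \eqref{eq:sum} complete the proof.
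\end{proof}

Point 2) is a rigorous form of the concentration observed in \cite{casti}. For example, the running mean of the margin never decreases, and that of the variance of the rates never increases. Knowing the margin on $[0,\alpha]$ gives the lower bound $\langle\gamma\rangle(\alpha)$ for the margin at \emph{every} larger amplitude. Point 3) limits the failure of pointwise monotonicity by a bound that does not depend on the system.

\begin{remark}{\em\bfseries(The uniform weight is critical)}
For $q>-1$ consider the weighted mean
\[
\gamma_q(\alpha):=\frac{q+1}{\alpha^{q+1}}\int_0^\alpha\beta^q\gamma(\beta)\dd\beta .
\]
It is nondecreasing for all systems if and only if $q\le0$.

Indeed, $\gamma_q'$ has the sign of $\gamma-\gamma_q$. For $q\le0$ the weight is nonincreasing, so $\gamma_q(\alpha)$ is an average of the numbers $\langle\gamma\rangle(t)$ with $t\le\alpha$. Each is at most $\gamma(\alpha)$ by \eqref{eq:chain}. For $q>0$ take Example~\ref{ex:three}, where $\gamma-\gamma(\infty)$ changes sign once, from negative to positive, at some $\alpha_0$. Then
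\[
\int_0^\infty(\beta^q-\alpha_0^q)(\gamma(\beta)-\gamma(\infty))\dd\beta\in(0,\infty].
\]
By \eqref{eq:balance}, $\gamma_q(\alpha)>\gamma(\infty)$ for large $\alpha$. Since $\gamma_q$ tends to $\gamma(\infty)$, it cannot be nondecreasing.
\end{remark}

\section{$S$ and the speed of convergence to the limit}\label{sec:rate}

The error terms in Lemma~\ref{lem:limit} depend on the system in an unspecified way. We now give explicit bounds. Assume $\bar S\ne0$, let $\delta$ be the least distance between \emph{distinct} eigenvalues of $K$, and let $h:=r_n(0)-r_1(0)$ be the spread of $D$.

\begin{example}{\em\bfseries(2-dimensional system, cont'd)}\label{ex:rate}
In Example~\ref{ex:two}, $h$ and $\delta$ have the meaning just given. Integrating \eqref{eq:two} shows that
\[
\gamma(\infty)-\langle\gamma\rangle(\alpha)=\frac{\pi h^2}{8\delta\alpha}
\]
for all $\alpha\ge\alpha_c$.\exampleend
\end{example}

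Up to a numerical factor, no system has a larger error.

\begin{theorem}{\em\bfseries(Distance from the limit)}\label{thm:rate}
Let $\bar S\neq0$. For all $\alpha>0$ and $1\le k\le n$,
\begin{gather}
s_k(r(\alpha))\ge s_k(r(\infty))-kh\min\Big\{1,\frac{\pi^2h^2}{2\delta^2\alpha^2}\Big\},\label{eq:pointrate}\\
0\le s_k(r(\infty))-s_k(\langle r\rangle(\alpha))\le\frac{\sqrt2\,\pi kh^2}{\delta\alpha}.\label{eq:meanrate}
\end{gather}
\end{theorem}\smallskip
\begin{proof}
By Ky Fan's theorem all rates lie in $[r_1(0),r_n(0)]$. This gives \eqref{eq:pointrate} when $y:=\pi h/(\delta\alpha)\ge\sqrt2$.

For $y<\sqrt2$ we use a similarity of Schrieffer--Wolff type \cite{sw}. Write $KP_j=\imath\omega_jP_j$ and put
\[
R:=D-D_\infty,\qquad X:=\sum_{j\ne l}\frac{P_jDP_l}{\imath(\omega_l-\omega_j)} .
\]
Then $X$ is Hermitian and $XK-KX=R$. The spectra of $D$ and $D_\infty$ lie in the same interval of length $h$, so $\|R\|\le h$. For a unit vector $u$, the function $u^*e^{-tK}Xe^{tK}u$ has frequencies of modulus at least $\delta$, and its derivative is bounded by $\|R\|$. Bohr's inequality gives $\|X\|\le\pi h/(2\delta)$.

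The map $\mathcal L(M):=(XM-MX)/\alpha$ therefore has norm at most $y$. It exchanges Hermitian and skew-Hermitian matrices, and $\alpha\mathcal L(K)=R$. Hence the Hermitian part of
\[
e^{X/\alpha}(D-\alpha K)e^{-X/\alpha}=e^{\mathcal L}(D-\alpha K)
\]
is $D_\infty+W$, where, for any real $c$,
\[
W=\sum_{j\ge1}\left(\frac{\mathcal L^{2j}(D-cI)}{(2j)!}-\frac{\mathcal L^{2j}(R)}{(2j+1)!}\right).
\]
Choosing $c$ with $\|D-cI\|=h/2$, we obtain
\[
\|W\|\le h\left(\frac{\cosh y-1}{2}+\frac{\sinh y}{y}-1\right)\le\frac{hy^2}{2}.
\]
The last step holds because the bracket divided by $y^2$ is increasing, and the bracket is less than $0.96$ at $y=\sqrt2$. Ky Fan's theorem and Weyl's inequality now give \eqref{eq:pointrate}.

The error term in \eqref{eq:pointrate} has integral $\sqrt2\pi kh^2/\delta$ over $(0,\infty)$, which proves the upper bound in \eqref{eq:meanrate}. The lower bound follows from Theorem~\ref{thm:mono}.
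\end{proof}

For $k=1$ these are bounds on the margin in which neither $n$ nor the multiplicities of $K$ appear. By Example~\ref{ex:rate}, the constant $\sqrt2\pi$ cannot be lowered below $\pi/8$. By \eqref{eq:balance}, the lower bound $0$ cannot be replaced by any positive multiple of $h^2/(\delta\alpha)$, even for large $\alpha$.

\section{Constructing systems with prescribed margin}\label{sec:converse}

We finally show that, in unrestricted dimension and up to uniform approximation, the margin obeys no constraint beyond Theorem~\ref{thm:formula}.

\begin{theorem}{\em\bfseries(Characterization of the margins)}\label{thm:converse}
Let $\varphi\colon[0,\infty]\to[0,\infty)$ be continuous. The following are equivalent.
\begin{enumerate}
\item $\varphi$ is a uniform limit on $[0,\infty]$ of margins of systems \eqref{eq:model} with $S=\alpha\bar S$, where $n$, $\Sigma$, $\Sigma_w$ and $\bar S$ may vary along the sequence.
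\item There is a finite positive measure $m$ on $\Omega$ such that, for almost every $\alpha>0$,
\begin{equation}\label{eq:phi}
\varphi(\alpha)=\varphi(0)+\int_\Omega\kappa_\zeta(\alpha)\dd m(\zeta).
\end{equation}
\end{enumerate}
In 1) one can always take $\Sigma_w=I$.
\end{theorem}\smallskip
\begin{proof}
Assume 1). Let $\gamma_j\to\varphi$ be the margins and $m_j$ their measures from Theorem~\ref{thm:formula}. The masses $\gamma_j(\infty)-\gamma_j(0)$ are bounded, so a subsequence of $m_j$ converges weakly to a finite positive measure $m$ on $\hat\Omega$. By \eqref{eq:mean} and Lemma~\ref{lem:kernel}, point 1),
\[
\langle\varphi\rangle(\alpha)=\varphi(0)+m(\{0\})+\int_\Omega\langle\kappa_\zeta\rangle(\alpha)\dd m(\zeta).
\]
Letting $\alpha\to0$ shows that $m(\{0\})=0$. By Tonelli's theorem, the two sides of \eqref{eq:phi} then have the same integral over every interval $[0,\alpha]$. This proves 2).

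For the converse, let $\mathcal C$ be the closure of the set of margins in $C[0,\infty]$. As noted in Section II, requiring $\Sigma_w=I$ does not change this set. We proceed in three steps.

\emph{Step 1: $\mathcal C$ is a convex cone.} Multiplying $D$ and $K$ by $c>0$ multiplies the margin by $c$. The eigenvalues of $M\otimes I+I\otimes M'$ are the sums of an eigenvalue of $M$ and one of $M'$. Hence the margin of the pair
\[
(D\otimes I+I\otimes D',\ K\otimes I+I\otimes K')
\]
is the sum of the margins of $(D,K)$ and $(D',K')$. So $\mathcal C$ is a closed convex cone. Taking $D=I$ shows that $1\in\mathcal C$.

The cone also contains the margin of every complex pair $D\succeq0$, $K=-K^*$, defined as the least real part of an eigenvalue of $D-\alpha K$. Indeed, the real-linear map
\[
M\mapsto\begin{bmatrix}\re[M]&-\im[M]\\ \im[M]&\re[M]\end{bmatrix}
\]
sends $M$ to a real matrix unitarily similar to $M\oplus\overline M$. It therefore gives a real pair with the same margin. Adding $\varepsilon I$ to the first matrix makes it positive definite and raises the margin by $\varepsilon$.

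\emph{Step 2: $\kappa_\zeta\in\mathcal C$ for nonreal $\zeta\in\HH$.} For $N\ge2$, let $U$ be the $N\times N$ matrix of ones, and let $T$ be the skew-symmetric matrix with all entries above the diagonal equal to $1$. The matrices $T\pm U$ are triangular with diagonal entries $\pm1$. Since $U$ has rank one, $\det(\lambda I-T-\tau U)$ is affine in $\tau$. It therefore equals
\begin{equation}\label{eq:char}
\frac{1+\tau}{2}(\lambda-1)^N+\frac{1-\tau}{2}(\lambda+1)^N .
\end{equation}
Write $1/\zeta=a+\imath b$, with $a>0$, and let $\gamma^{(N)}\in\mathcal C$ be the margin of the pair
\[
D=U/a,\qquad K=-T+\imath(b/a)U .
\]
For $0<\alpha<\infty$ we have $D-\alpha K=\alpha(T+\tau U)$ with $\tau=(\alpha^{-1}-\imath b)/a$. The roots of \eqref{eq:char} are $\lambda=(1+\xi)/(1-\xi)$, where $\xi$ runs over the $N$ solutions of
\[
\xi^N=\frac{\tau-1}{\tau+1}=\frac{\alpha^{-1}-\zeta^{-1}}{\alpha^{-1}+\bar\zeta^{-1}} .
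\]
Thus $|\xi|=e^{-g/N}$ with $g:=g(\alpha,\zeta)\in(0,\infty)$, and
\[
\re[\lambda]=\frac{1-|\xi|^2}{|1-\xi|^2}.
\]
Every solution satisfies $|1-\xi|\le1+|\xi|$. At least one has argument $\theta$ with $|\theta-\pi|\le\pi/N$, and for it
\[
|1-\xi|\ge(1+|\xi|)\sin\frac\theta2\ge(1+|\xi|)\cos\frac{\pi}{2N}.
\]
Since $(1-|\xi|)/(1+|\xi|)=\tanh\frac g{2N}$, we get
\[
\tanh\frac g{2N}\le\frac{\gamma^{(N)}(\alpha)}{\alpha}\le\frac{\tanh\frac g{2N}}{\cos^2\frac\pi{2N}} .
\]
As $\zeta$ is not real, both $g(\cdot,\zeta)$ and $\kappa_\zeta$ are bounded on $(0,\infty)$. Hence $2N\gamma^{(N)}(\alpha)/(\alpha g)\to1$ uniformly in $\alpha$. By \eqref{eq:green}, $N\gamma^{(N)}/\re[\zeta]\to\kappa_\zeta$ uniformly on $(0,\infty)$, and by continuity on $[0,\infty]$.

\emph{Step 3: mixtures.} Assume 2). Let $\mu$ be a finite signed measure on $[0,\infty]$ such that
\begin{equation}\label{eq:dual}
\int\mathrm d\mu\ge0,\qquad\int\kappa_\zeta\dd\mu\ge0\quad\forall\,\zeta\in\HH\setminus\real .
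\end{equation}
By Steps 1 and 2, every functional that is nonnegative on $\mathcal C$ is given by such a $\mu$. By the Hahn--Banach theorem, it suffices to prove that $\int\varphi\dd\mu\ge0$.

For $\eta>0$ and $\alpha\in[0,\infty]$ define the local average
\[
(J_\eta\chi)(\alpha):=\frac1\eta\int_1^{1+\eta}\chi(t\alpha)\dd t .
\]
For $\zeta\in\Omega$, the function $J_\eta\kappa_\zeta$ equals $0$ at $0$ and $1$ at $\infty$. At other points it equals
\[
\frac{(1+\eta)\langle\kappa_\zeta\rangle((1+\eta)\alpha)-\langle\kappa_\zeta\rangle(\alpha)}{\eta}.
\]
By Lemma~\ref{lem:kernel}, it takes values in $[0,1+1/\eta]$ and, for each $\alpha$, is continuous in $\zeta\in\Omega$. Since $\kappa_\zeta(t\alpha)=\kappa_{\zeta/t}(\alpha)$, Fubini's theorem and \eqref{eq:dual} give $\int J_\eta\kappa_\zeta\dd\mu\ge0$ for nonreal $\zeta\in\HH$. Such points are dense in $\Omega$, so dominated convergence extends the inequality to all $\zeta\in\Omega$.

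From \eqref{eq:phi} we obtain
\[
J_\eta\varphi=\varphi(0)+\int_\Omega J_\eta\kappa_\zeta\dd m(\zeta)
\]
at every point of $[0,\infty)$. Letting $\alpha\to\infty$ and using dominated convergence shows that this also holds at $\infty$. Integrating against $\mu$ gives $\int J_\eta\varphi\dd\mu\ge0$. Finally, $J_\eta\varphi\to\varphi$ boundedly and pointwise as $\eta\to0$, so $\int\varphi\dd\mu\ge0$.
\end{proof}

The proof also identifies all linear inequalities satisfied by margins. For a finite signed measure $\mu$ on $[0,\infty]$, the inequality $\int\gamma\dd\mu\ge0$ holds for every system of every dimension if and only if \eqref{eq:dual} holds. A question about all pairs of matrices is thus reduced to one about a single complex parameter.

\section{Concluding remarks}

At fixed noise and functional connectivity, scaling up $S$ improves the stability margin and concentrates the decay rates in the sense of running means. This holds for every direction $\bar S$ and at every amplitude. It follows from an integral formula whose value at $\alpha=\infty$ is the limit found in \cite{casti}, and which characterizes the margins up to uniform approximation.

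Theorem~\ref{thm:converse} concerns only the smallest rate, and it lets the dimension and the covariance vary. We have not characterized the margins attainable for a fixed $n$ or a fixed $\Sigma$, nor the possible joint behavior of all the rates.

\end{document}
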